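# Collaborative Bayesian Optimization with Optimal Fair Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative *Bayesian optimization* (BO), $n$ parties optimize one black-box function, and the *fair regret* scores their losses with generalized Gini weights $w_1\ge\dots\ge w_n>0$. The known bound after $T$ iterations grows with $\|w\|_2$, the maximum information gain, and an exponential batch factor. This paper determines how small the fair regret can be. For smooth Gaussian process priors, the least bound that holds with a prescribed probability is asymptotic to $q\sigma\sqrt{w_n\|w\|_1T}$, where $\sigma^2$ is the noise variance and $q^2$ is a quantile of an explicit chi-square mixture. For geometric weights, this is exponentially smaller in $n$ than the known bound. We also find the exact trade-off between fair regret and efficiency, and attain all of it with an algorithm that gives every party the same cumulative utility. For arbitrary priors on a finite domain, we remove the batch factor and replace $\|w\|_2$ by $\|w\|_1/\sqrt n$, which is optimal in that generality.

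## 1. Introduction

*Bayesian optimization* (BO) maximizes an expensive function by modeling it as a *Gaussian process* (GP). When several parties, such as laboratories or farms, need to maximize the same function, a mediator can pool their data. Exploration then benefits everyone, but its cost falls on whoever is asked to explore. Sim et al. (2021) account for this with the *fair cumulative regret* $S'_T$, which weights the losses of poorer parties more heavily. Their Theorem 1 states that, on a finite domain $\mathcal X$ and with probability at least $1-\delta$, their algorithm satisfies

$$S'_T\le 2e^{C}\|w\|_2\sqrt{C_1T\gamma_T\ell_T},\qquad \ell_t\triangleq\log\frac{|\mathcal X|t^2\pi^2}{6\delta},\quad C_1\triangleq\frac4{\log(1+\sigma^{-2})}.\tag{1}$$

Here $\gamma_T$ is the maximum information gain of $nT$ queries, and $C$ bounds the information gained within one batch.

*How small can the fair regret be?* Recent work has sharpened the batch and information-gain factors in bounds on the ordinary regret (Iwazaki, 2025; Takeno & Iwazaki, 2026; Zheng, 2026). This does not answer the question, because the price of a query in $S'_T$ depends on who makes it, through a ranking that the queries and the noise keep changing.

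*What must be given up to make it that small?* We show that efficiency must be given up, by an amount that we compute, while equality between the parties can be kept. Our contributions are:

- Identifying the price of exploration in the fair regret (Sec. 3);
- Determining, for smooth priors, the limiting optimal probability of meeting any pair of targets for fair and full regret, and attaining it with exactly equal cumulative utilities (Sec. 4.1);
- Improving (1) in its original setting, for all horizons and weights at once, with a matching lower bound (Sec. 4.2).

To our knowledge, the optimal dependence of the fair regret on the weights was not previously known. Earlier work and the ideas we borrow are discussed in Sec. 6.

## 2. Problem Formulation and Background

The objective $f$ is drawn from a known GP prior and has maximum $f^*=f(x^*)$. In iteration $t$, party $i\in[n]$ is assigned $x_t^i\in\mathcal X$ and observes $y_t^i=f(x_t^i)+\epsilon_t^i$. The noises are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. An *algorithm* is any rule, possibly randomized, that selects the $n$ queries from the data of earlier iterations. It may know $T$ unless stated otherwise. Probabilities include the draw of $f$.

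### 2.1. Regret and Social Welfare

Let $r_t^i\triangleq f^*-f(x_t^i)$ and $R_T^i\triangleq\sum_{t\le T}r_t^i$. The *full cumulative regret* $R_T\triangleq\sum_iR_T^i$ measures inefficiency. The true and observed cumulative utilities are $U_t^i\triangleq\sum_{t'\le t}f(x_{t'}^i)$ and $\lambda_t^i\triangleq\sum_{t'<t}y_{t'}^i$. We write $r_t$, $U_t$ and $\lambda_t$ for the vectors over parties.

The generalized Gini welfare (Weymark, 1981) is
$$W(u)\triangleq\min_\pi\sum_iw_{\pi(i)}u^i,$$
where $\pi$ ranges over permutations. It pairs the largest weight with the smallest utility. Put $\bar w\triangleq\|w\|_1/n$. Since $W(u+a\mathbf 1)=W(u)+a\|w\|_1$, the two fair regrets of Sim et al. (2021) are $S'_T\triangleq\sum_{t\le T}s'_t$ and $S_T\triangleq\sum_{t\le T}s_t$, with

$$s'_t=W(\lambda_t)-W(\lambda_t-r_t),\qquad s_t=W(U_{t-1})-W(U_{t-1}-r_t).$$

### 2.2. Smooth Priors

**Assumption A.** The domain is $\mathcal X=[0,1]^d$, $f$ is a Gaussian random element of $C^2(\mathcal X)$, and $\operatorname{Var}\Lambda(f)>0$ for every nonzero continuous linear functional $\Lambda$ on $C^2(\mathcal X)$.

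This holds for the squared exponential kernel and for Matérn kernels with $\nu>2$, with any $C^2$ mean (Appendix A.2).

For a function with a unique maximizer $x^*$, let $J\triangleq\{j:0<x_j^*<1\}$ be the set of *free* coordinates. Then $D\triangleq|J|$ is the dimension of the open face containing $x^*$. Let $H\triangleq-\nabla_J^2f(x^*)$. We call the function *regular* if $H$ is positive definite and $\partial_jf(x^*)\ne0$ for all $j\notin J$. Under Assumption A, $f$ is almost surely regular (Lemma 1).

Throughout, $Z$ denotes a random variable with law $\chi^2_D$ given $D$, and $Z=0$ if $D=0$.

## 3. The Price of Exploration in the Fair Regret

Let $c_t^i$ be the weight paired with party $i$ in $W(\lambda_t)$, with ties broken by index. The *leader* is the party ranked richest. Its *lead* $\Delta_t$ is the difference between the two largest entries of $\lambda_t$ ($\Delta_t=\infty$ if $n=1$).

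**Proposition 1.** *Every algorithm satisfies the following.*

*(a) $\sum_ic_t^ir_t^i\le s'_t\le\min\{w_1\sum_ir_t^i,\ \|w\|_1\max_ir_t^i\}$.*

*(b) If party $i$ is the leader and all other parties have regret $r^0$, then*
$$s'_t\le w_nr_t^i+w_1(r_t^i-\Delta_t)_++\|w\|_1r^0.$$

*(c) $S_T=W(Tf^*\mathbf 1)-W(U_T)$, and $\bar wR_T\le S_T\le\|w\|_1\max_iR_T^i$.*

The proof is in Appendix A.1. A loss shared by all parties costs $\|w\|_1$ per unit, while a small loss of the leader costs only $w_n$ per unit. The optimal fair regret will turn out to depend on the geometric mean of these two prices.

## 4. Collaborative BO with Optimal Fair Regret

Our algorithm explores early, in many small steps. All parties receive the same exploration tasks, and each performs them while it is the leader.

Fix a sequence $\xi_1,\xi_2,\dots$ containing every rational point of $\mathcal X$ infinitely often. Let $L=L_T\to\infty$ be the slowly growing sequence defined from the prior in Appendix B.1. Let $e_l$ be the $l$-th unit vector.

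**Algorithm 1** (horizon $T$, exploration budget $b>0$).

1. *Pilot.* For $t\le\lceil T^{1/3}\rceil$, all parties query $\xi_t$. Let $\hat f$ be the posterior mean. If $\hat f$ is not regular or $D(\hat f)=0$, all parties query one maximizer of $\hat f$ until the end. Otherwise put $k=D(\hat f)$. For $z\in\mathbb R^k$, let $A(z)$ be the maximizer of $\hat f$ with $H(\hat f)^{-1/2}z$ added to its free coordinates. Set $z=0$.
2. *Localization.* Run stages $j=j_0,\dots,j_1$, where $j_0=\lfloor\frac1{10}\log_2T\rfloor$ and $j_1=\lfloor\frac14\log_2(T/L)\rfloor$. In stage $j$, put $h=2^{-j}$. All parties query each of the $2k$ points $A(z\pm he_l)$ together for $16^j$ iterations. With $\bar y_{l,\pm}$ the average outputs at these points, update
$$z_l\leftarrow z_l+(\bar y_{l,+}-\bar y_{l,-})/(2h),\qquad l\in[k].\tag{2}$$
3. *Exploration by the leader.* Put $N=\lceil T/L\rceil$ and $h^2=b\sigma\sqrt T/(2knN)$. Give each party a list of *probes* containing each point $A(z\pm he_l)$ exactly $N$ times. For $2knN$ iterations, one party evaluates its next probe while the others query $A(z)$. The probing party is the current leader, until the first iteration in which the leader's list is empty (the *switch*). From then on it is the lowest-indexed party with a nonempty list. At the end, apply (2).
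4. *Commitment.* All parties query $A(z)$ until the end.

Queries outside $\mathcal X$ are projected onto it. For the finitely many $T$ for which Steps 1–3 might not fit, all parties query one fixed point instead.

*Remark 1.* All parties evaluate the same multiset of inputs. Hence $U_T^1=\dots=U_T^n$ and $S_T=\bar wR_T$, for every $f$ and every realization of the noise.

### 4.1. Regret Bound for Smooth Priors

For targets $\alpha,\beta>0$, define
$$m(b)\triangleq\min\Big\{\frac{2\alpha-w_nb}{\|w\|_1},\ \frac{2\beta-b}{n}\Big\},\qquad Q(\alpha,\beta)\triangleq\max_{b\ge0}\,b\,m(b).\tag{3}$$

**Theorem 1.** *Suppose Assumption A holds, and fix $n,w,\sigma,\alpha,\beta$. Then*
$$\lim_{T\to\infty}\ \sup_{\text{algorithms}}\ \mathbb P\big(S'_T\le\alpha\sigma\sqrt T,\ \ R_T\le\beta\sigma\sqrt T\big)=\mathbb P\big(DZ\le Q(\alpha,\beta)\big).$$
*Algorithm 1 attains this limit when $b$ is the maximizer in (3).*

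Appendix B proves attainment, and Appendix C proves that no algorithm does better. The kernel enters the limit only through the law of $D$. Dropping one of the two targets gives the optimum of each fair regret.

**Corollary 1.** *Under Assumption A, for every $q>0$, the optimal probabilities of the events*
$$S'_T\le q\sigma\sqrt{w_n\|w\|_1T}\qquad\text{and}\qquad S_T\le q\sigma\|w\|_1\sqrt{T/n}$$
*each converge to $\mathbb P(DZ\le q^2)$. In particular, fix $\delta\in(0,1)$ and let $q_\delta\triangleq d+\sqrt{2d\log(1/\delta)}$. For each sufficiently large $T$, Algorithm 1 with $b=q_\delta\sqrt{\|w\|_1/w_n}$ satisfies*
$$S'_T\le q_\delta\,\sigma\sqrt{w_n\|w\|_1T}\tag{4}$$
*with probability at least $1-\delta$.*

Bound (1) is stated on a finite domain and does not need $T$ in advance. The next result addresses both points.

**Corollary 2.** *Suppose Assumption A holds.*

*(a) Theorem 1 remains true on the grid $\{0,1/T,\dots,1\}^d$, with regret measured against the best grid point and the queries of Algorithm 1 rounded.*

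*(b) On $[0,1]^d$, an algorithm that does not know $T$ satisfies*
$$\liminf_{T\to\infty}\mathbb P\big(S'_T\le3.5\,q_\delta\sigma\sqrt{w_n\|w\|_1T}\big)\ge1-\delta.$$

Both corollaries are proved in Appendix D. The algorithm in (b) does not enforce equal utilities.

### 4.2. Regret Bound for Arbitrary Priors

We now return to the setting of (1): $\mathcal X$ is finite and the prior is arbitrary, with the usual normalization $\operatorname{Var}f(x)\le1$. Let $\mu_t$ and $\sigma_t^2$ be the posterior mean and variance after $t$ iterations.

**Algorithm 2.** Start with $\mathcal A_0=\mathcal X$. In iteration $t$, form the intervals $\mu_{t-1}(x)\pm\sqrt{2\ell_t}\,\sigma_{t-1}(x)$ on $\mathcal A_{t-1}$. Keep in $\mathcal A_t$ the points whose upper endpoint is at least the largest lower endpoint. For $i=1,\dots,n$, let $x_t^i$ maximize over $\mathcal A_t$ the posterior variance given all queries selected so far.

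**Theorem 2.** *(a) With probability at least $1-\delta$, Algorithm 2 satisfies, for all $T$ and all $w$,*
$$\max\{S'_T,S_T\}\le4\|w\|_1\sqrt{2\ell_1}+8\frac{\|w\|_1}{\sqrt n}\sqrt{C_1T\gamma_T\ell_T}.\tag{5}$$

*(b) If $d\ge100$ and $nT\ge d\sigma^2$, there is a normalized GP prior on $\mathcal X=\{\pm1\}^d$ under which every algorithm satisfies, for each $w$ and with probability at least $4/5$,*
$$S'_T\ge\frac\sigma6\,\frac{\|w\|_1}{\sqrt n}\sqrt{T\gamma_T\log|\mathcal X|}.$$

The proof is in Appendix E. For $\sigma=1$, fixed $\delta<4/5$ and $d\ge\log T$, part (b) matches the leading term of (5) up to a constant. It also shows that the weight factor in (4) cannot hold uniformly over priors.

## 5. Discussion

**Dependence on the weights.** We always have $\sqrt{w_n\|w\|_1}\le\|w\|_1/\sqrt n\le\|w\|_2$. Table 1 compares these factors. In addition, (5) removes $e^C$ from (1), and (4) also removes $\gamma_T$ and the logarithms of $T$ and $|\mathcal X|$.

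*Table 1. Order of the weight factor in each bound, for fixed $\rho\in(0,1)$.*

| Weights | Bound (1) | Any prior (5) | Smooth prior (4) |
|---|---|---|---|
| $w_i=1$ | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ |
| $w_i=2(n-i)+1$ | $n^{3/2}$ | $n^{3/2}$ | $n$ |
| $w_i=\rho^{i-1}$ | $1$ | $n^{-1/2}$ | $\rho^{n/2}$ |

**Efficiency vs. fairness.** By Theorem 1, the Pareto-optimal targets at confidence $\mathbb P(DZ\le q^2)$ are
$$\alpha=\tfrac12\big(w_nb+\|w\|_1q^2/b\big),\qquad\beta=\tfrac12\big(b+nq^2/b\big),\qquad q\sqrt n\le b\le q\sqrt{\|w\|_1/w_n}.$$
Minimizing either target makes the other exceed its own optimum by exactly the factor $(\bar w+w_n)/(2\sqrt{\bar ww_n})$.

**The two notions of fair regret.** Sim et al. (2021) introduce $S'_T$ as a version of $S_T$ based on observed utilities. Corollary 1 shows that their optima differ by the factor $\sqrt{\bar w/w_n}$. The reason is that noise keeps creating leads, so each party can explore at price $w_n$ in $S'_T$ even though the true costs are shared equally. Only $S'_T$ conflicts with efficiency at order $\sqrt T$, since $b=q\sqrt n$ is optimal for both $S_T$ and $R_T$.

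**Scope.** Theorem 1 is asymptotic for fixed $n$, $w$ and prior. We do not quantify the horizon from which (4) holds, and it may be large when $w_n/w_1$ is small. Theorem 2(a) holds at every horizon. Our upper bounds concern Algorithms 1 and 2, not the acquisition function of Sim et al. (2021).

## 6. Related Work

Table 2 lists the closest results. The model, and the idea that better-off parties should explore, are due to Sim et al. (2021). The other works in the table do not treat the fair regret.

*Table 2. Closest earlier results.*

| Description | References |
|---|---|
| **Fair regret.** Upper bound (1) | Sim et al. (2021) |
| **Batch BO.** Additive batch cost for objectives of bounded RKHS norm | Takeno & Iwazaki (2026) |
| **Smooth priors, one party.** $\tilde O(\sqrt T)$ with high probability | Scarlett (2018); Iwazaki (2025) |
| **Squared exponential prior, one party.** Expected regret between $\Omega(\sqrt T)$ and $O(\sqrt T\log\log T)$ | Zheng (2026) |
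| **Bandits.** Sharing the burden of exploration | Baek & Farias (2021); Ben-Porat et al. (2025) |

Update (2) is a finite-difference step in the tradition of Kiefer & Wolfowitz (1952). The benefit of exploring at the start of a known horizon appears in the approximate regret models of Colin et al. (2022) and Wang et al. (2024). The preprint arXiv:2612.11287 attains a sharp constant in this way for a parametric identification problem. Our lower bound must control a probability under an infinite-dimensional prior, and does so by combining exact Gaussian conditioning with an inequality of Okamoto (1960).

Algorithm 2 is standard elimination with maximum-variance sampling (Contal et al., 2013; Li & Scarlett, 2022), which is known to parallelize well (Takeno & Iwazaki, 2026). Theorem 2(b) uses a Gaussian linear prior, as in Rusmevichientong & Tsitsiklis (2010). What Theorem 2 adds is the optimal dependence on $w$.

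## 7. Conclusion

For smooth priors, the optimal fair regret is asymptotic to $q\sigma\sqrt{w_n\|w\|_1T}$. One parameter traces its entire trade-off with efficiency, while all parties end with equal utilities. Over arbitrary priors, the optimal weight factor is $\|w\|_1/\sqrt n$. The exact constant for an unknown horizon is not determined here.

## A. Preliminary Results

### A.1. Proof of Proposition 1

(a) We have $W(\lambda_t)=\sum_ic_t^i\lambda_t^i$ and $W(\lambda_t-r_t)\le\sum_ic_t^i(\lambda_t^i-r_t^i)$, which gives the lower bound. If $\pi$ attains $W(\lambda_t-r_t)$, then $s'_t\le\sum_iw_{\pi(i)}r_t^i$, which gives both upper bounds.

(b) Lower the leader's coordinate by $\min\{r_t^i,\Delta_t\}$. It remains a largest coordinate, so $W$ falls by $w_n$ per unit. By the argument for (a), the rest of the leader's loss costs at most $w_1$ per unit, and the other losses cost at most $\|w\|_1r^0$.

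(c) Since $U_t=U_{t-1}-r_t+f^*\mathbf 1$, we have $s_t=\|w\|_1f^*+W(U_{t-1})-W(U_t)$, and the sum telescopes. Thus $S_T=\max_\pi\sum_iw_{\pi(i)}R_T^i$. The upper bound is immediate, and averaging over $\pi$ gives the lower bound. ∎

### A.2. Sample Paths

The kernels named in Sec. 2.2 have $C^2$ paths (Da Costa et al., 2023) and a positive spectral density $p$. For them,
$$\operatorname{Var}\Lambda(f)=\int|\Lambda(x\mapsto e^{\mathrm i\omega^\top x})|^2p(\omega)\,d\omega.$$
If this vanishes, $\Lambda$ annihilates every such exponential. Differentiating at $\omega=0$ shows that it annihilates the polynomials, which are dense in $C^2(\mathcal X)$. So Assumption A holds.

**Lemma 1.** *(a) Under Assumption A, $f$ is almost surely regular.*

*(b) If $f_0$ is regular and $f_j\to f_0$ in $C^2$, then eventually $f_j$ is regular with its maximizer on the same open face. Moreover, $x^*(f_j)\to x^*(f_0)$ and $H(f_j)\to H(f_0)$.*

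*Proof.* (a) A continuous GP on a compact metric space whose increments between distinct points have positive variance has a unique maximizer almost surely (Kim & Pollard, 1990, Lemma 2.6).

The rest is a standard covering argument (cf. Adler & Taylor, 2007, Ch. 11). Fix a closed face with free coordinates $J$, $|J|=k$. Let $p(x)$ be $\partial_jf(x)$ for some $j\notin J$, or $\det\nabla_J^2f(x)$ if $k\ge1$. It suffices to show that $\nabla_Jf$ and $p$ almost surely have no common zero on the face.

By Assumption A and compactness, the vector of first and distinct second partial derivatives at $x$ has a density bounded uniformly in $x$. Take an $\varepsilon$-net of the face with $O(\varepsilon^{-k})$ points. Suppose that all these derivatives are bounded by $M$, and that $p$ varies by at most $\eta$ over distances $\varepsilon$. A common zero then gives a net point with $|\nabla_Jf|\le dM\varepsilon$ and $|p|\le\eta$.

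At one net point this has probability $O_M(\varepsilon^k)\,v_M(\eta)$, where $v_M(\eta)$ is the volume of $\{|p|\le\eta\}$ in the bounded box of the remaining derivatives. As $p$ is a nonzero polynomial in them, $v_M(\eta)\to0$ as $\eta\to0$. Take a union bound, and let $\varepsilon\to0$, $\eta\to0$ and $M\to\infty$ in that order.

(b) All maximizers of $f_j$ approach $x^*(f_0)$. The nonzero normal derivatives force them onto its face, along which $f_j$ is strictly concave near $x^*(f_0)$. The claims follow. ∎

## B. Proof of Theorem 1: Attainment

Constants in $O(\cdot)$ may depend on the prior and on $n,w,\sigma,b$.

### B.1. The Pilot

Realize the pilots for all $T$ as prefixes of one infinite run. By the law of large numbers, this run determines $f$ at every rational point, and hence determines $f$. Fernique's theorem gives $\mathbb E\|f\|_{C^2}<\infty$. Conditional expectations of an integrable Banach-valued variable along a filtration converge almost surely to the conditional expectation given the limit (Chatterji, 1968). Therefore $\hat f\to f$ in $C^2$ almost surely.

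Set $\eta_T=\infty$ unless $f$ and $\hat f$ are regular with maximizers on the same open face. If that face is a vertex, set $\eta_T=0$. Otherwise let $z^*=A^{-1}(x^*)$, $F=f\circ A$, and
$$B=\{z:|z-z^*|\le|z^*|+T^{-1/20}\},\qquad\eta_T=|z^*|+\sup_B\|\nabla^2F+I\|_{\rm op},$$
with $\eta_T=\infty$ if $A(B)\not\subset\mathcal X$. By Lemma 1, $\eta_T\to0$ almost surely.

Choose increasing integers $T_l\ge e^l$ with $\mathbb P(\sup_{T\ge T_l}\eta_T>1/l)\le2^{-l}$. Define $L_T=l$ for $T_l\le T<T_{l+1}$, and $L_T=1$ before $T_1$. Then $L\to\infty$ and eventually $L\le\log T$. By Borel–Cantelli, almost surely $\eta_T\le1/L$ for all large $T$. Steps 1–3 end by a deterministic time $\tau=O(T/L)$.

Let $\zeta_j$ and $\zeta$ be the noise parts of update (2) in stage $j$ and in Step 3. Given $f$ and everything preceding the respective stage,
$$\zeta_j\sim\mathcal N\Big(0,\frac{\sigma^24^{-j}}{2n}I\Big),\qquad\zeta\sim\mathcal N\Big(0,\frac{\sigma^2}{2nNh^2}I\Big)=\mathcal N\Big(0,\frac{k\sigma}{b\sqrt T}I\Big).\tag{6}$$
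The adaptive order in Step 3 does not affect this. Each list entry is evaluated exactly once, at a time chosen before its noise is seen, so the noises attached to the entries are i.i.d.

Let $E_T$ be the event that $\eta_T\le1/L$ and all these noise vectors have norm at most $T^{-1/20}/4$. Their standard deviations are $O(T^{-1/10})$, so the second condition fails with probability $O(T^{-2})$. Thus $\mathbb P(E_T)\to1$.

Call $X$ *negligible* if $\mathbb E[|X|\mathbf 1_{E_T}]=o(\sqrt T)$. The regret of the pilot is negligible, and on $E_T\cap\{D=0\}$ there is no further regret. From now on, fix $k\ge1$, take $T$ large enough that $L\ge8$, and work on $E_T\cap\{D=k\}$. Write $\|X\|$ for the $L^2$ norm of $X$ restricted to this event.

### B.2. Localization

The function $G(z)=F(z)-f^*+\frac12|z-z^*|^2$ and its gradient vanish at $z^*$, and its Hessian has norm at most $1/L$ on $B$. Hence
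$$\big|f^*-F(z)-\tfrac12|z-z^*|^2\big|\le|z-z^*|^2/(2L)\quad\text{on }B.\tag{7}$$
Central differences are exact for quadratics, and the $l$-th central difference of $G$ is within $h/L$ of $\partial_lG(z)$. So an update $z\mapsto z^+$ whose queries lie in $B$ satisfies
$$|z^+-z^*-\text{noise part}|\le(|z-z^*|+\sqrt d\,h)/L.\tag{8}$$
For large $T$, every radius used has $\sqrt d\,h\le T^{-1/20}/4$. Induction with (8) shows that all iterates satisfy $|z-z^*|\le|z^*|+T^{-1/20}/2$. Thus all queries do lie in $B$.

Let $a_j=|z-z^*|$ at the start of stage $j$. Then $a_{j_0}\le1$ and $a_{j+1}\le a_j/8+\sqrt d\,2^{-j}+|\zeta_j|$, so
$$\|a_j\|\le8^{j_0-j}+O(2^{-j}).$$
By (7), each query in stage $j$ has regret at most $(a_j+2^{-j})^2$. The expected regret of Step 2 on our event is therefore
$$O\Big(\sum_{j=j_0}^{j_1}16^j(64^{j_0-j}+4^{-j})\Big)=O\big(T^{2/5}+\sqrt{T/L}\big).$$
It is negligible in $R_T$ and, by Proposition 1(a), in $S'_T$. The error $a=a_{j_1+1}$ entering Step 3 satisfies $\|a\|=O(L^{1/4}T^{-1/4})$.

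### B.3. Exploration by the Leader

Here $h=\Theta(L^{1/2}T^{-1/4})$, so $Na^2$, $Nah$ and $Nh^2/L$ are negligible. By (7), the center $A(z)$ has regret $r^0\le a^2$, and each probe has regret $h^2/2+O(a^2+ah+h^2/L)$. Up to a negligible error, the probes have total regret
$$2knN\cdot h^2/2=b\sigma\sqrt T/2.$$
We claim that Step 3 contributes $w_n$ times this amount to $S'_T$, up to a negligible error. Proposition 1(a) gives the lower bound. For the upper bound, we consider two periods.

*Before the switch.* A probe has regret at most $2a^2+2h^2$. By Proposition 1(b), $s'_t$ exceeds $w_n$ times the probe's regret by at most
$$O(a^2)+2w_1h^2\mathbf 1\{\Delta_t<2h^2\}.$$
Condition on $f$ and everything preceding the noise of iteration $t-1$. Each difference $\lambda_t^i-\lambda_t^{i'}$ with $i\ne i'$ is then Gaussian with variance $2\sigma^2$. Hence $\mathbb P(\Delta_t<u)\le n^2u/\sigma$ for $t\ge2$. The indicator terms have total expectation $O(\tau h^4)=O(L)$, so the total excess is negligible.

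*After the switch.* Let $M=\max_{i,\,t\le\tau}|\sum_{t'\le t}\epsilon_{t'}^i|$. By Doob's inequality, $\mathbb EM=O(\sqrt\tau)$, so $M$ is negligible. Suppose the switch occurs at time $t$ with leader $i$. Let $P^{i'}$ be the total regret of the probes still on the list of party $i'$. All parties had equal regret before Step 3, and $i$ has finished its list. Therefore
$$P^{i'}-2knNr^0\le R_{t-1}^i-R_{t-1}^{i'}\le2M,$$
where the last inequality follows from $\lambda_t^i\ge\lambda_t^{i'}$. The remaining probes thus have negligible total regret. Proposition 1(a) completes the claim.

### B.4. Commitment

By (8), the final iterate satisfies $\|z-z^*-\zeta\|=O(L^{-1/2}T^{-1/4})$. Put $Z=b\sqrt T|\zeta|^2/(k\sigma)$, which by (6) is $\chi_k^2$ given $f$ and the pilot. Step 4 lasts $T-O(T/L)$ iterations. By (7), each party's regret in it is $T|\zeta|^2/2=\sigma\sqrt T\,kZ/(2b)$, up to a negligible error. A common loss costs $\|w\|_1$ per unit in $S'_T$.

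Summing the steps, on $\{D\ge1\}$ and up to negligible errors,
$$S'_T=\frac{\sigma\sqrt T}2\Big(w_nb+\frac{\|w\|_1DZ}b\Big),\qquad R_T=\frac{\sigma\sqrt T}2\Big(b+\frac{nDZ}b\Big).\tag{9}$$
These expressions meet both targets exactly when $DZ\le b\,m(b)$, and $DZ$ has a continuous law given $D\ge1$. On $\{D=0\}$, both regrets are negligible. So the success probability tends to $\mathbb P(DZ\le b\,m(b))$. The maximizer in (3) is positive, and choosing it proves attainment. ∎

## C. Proof of Theorem 1: Optimality

We reveal all but finitely many Gaussian coordinates of $f$. The spread of the queries then bounds both the regret from below and the information about $x^*$ from above.

### C.1. A Gaussian Inequality

**Lemma 2.** *Let $Y$ be Gaussian in $\mathbb R^k$ with precision matrix $P$, and let $K$ be a Borel set of diameter at most $2a$. Then*
$$\mathbb P(Y\in K)\le\mathbb P(k\chi_k^2\le a^2\operatorname{tr}P).$$

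*Proof.* Translate so that $Y$ is centered, and replace $K$ by its closed convex hull. Symmetry and log-concavity of the Gaussian law give
$$\mathbb P(Y\in K)\le\mathbb P\big(Y\in\tfrac12(K-K)\big)\le\mathbb P(|Y|\le a).$$
The remaining step is Okamoto's inequality, which we prove by log-concavity (cf. Yu, 2011). Let $e^{v_l}$ be the eigenvalues of $P$, and let $X_l$ be the logarithms of independent $\chi_1^2$ variables. Then
$$\mathbb P(|Y|\le a)=p(v)\triangleq\mathbb P\Big(\sum_le^{X_l-v_l}\le a^2\Big).$$
The density of $X_l$ is proportional to $\exp(x/2-e^x/2)$, which is log-concave. The event defines a convex set in $(X,v)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $p$ is log-concave. It is also symmetric, so replacing each $v_l$ by their average does not decrease it. Finally, $p$ is increasing, and the geometric mean of the eigenvalues is at most $\operatorname{tr}P/k$. ∎

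### C.2. A Local Model

Let $\mathcal H\subset C^2(\mathcal X)$ consist of the functions $x\mapsto\operatorname{cov}(\Lambda(f),f(x))$, with $\Lambda$ a continuous linear functional. A functional annihilating $\mathcal H$ has zero variance and so is zero. By Hahn–Banach, $\mathcal H$ is dense in $C^2(\mathcal X)$.

**Lemma 3.** *Let $f_0$ be regular with $k=D(f_0)\ge1$, and let $\kappa>1$. There are an open neighborhood $\mathcal V$ of $f_0$, consisting of regular functions with $D=k$, and linearly independent $\psi_0,\dots,\psi_k\in\mathcal H$ with $0<\psi_0\le\sqrt\kappa$, such that $\Phi\triangleq(\psi_1,\dots,\psi_k)/\psi_0$ has these properties.*

*(a) $|\Phi(x)-\Phi(x^*(f))|^2\le2\kappa(f^*-f(x))$ for all $f\in\mathcal V$ and $x\in\mathcal X$.*

*(b) Suppose $v\in\operatorname{conv}\Phi(\mathcal X)$, and both $f$ and $\tilde f=f+\psi_0(\Phi-v)^\top u$ lie in $\mathcal V$. Then $|u|^2\le\kappa|\Phi(x^*(\tilde f))-\Phi(x^*(f))|^2$.*

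*Proof.* Fix a small $\varepsilon>0$. Let $x_0$, $J$ and $H_0$ be the maximizer, free coordinates and matrix $H$ of $f_0$. Put $z(x)=H_0^{1/2}(x-x_0)_J$. By Lemma 1(b) and continuity, we can choose a box neighborhood $O$ of $x_0$ in $\mathcal X$, a constant $c>0$ and a neighborhood $\mathcal V$ such that every $f\in\mathcal V$:

- is regular, with its maximizer in $O$ and on the open face of $x_0$;
- satisfies $f^*-f\ge c$ outside $O$;
- satisfies $|\partial_jf|\ge c$ for $j\notin J$, and $(1-\varepsilon)H_0\preceq-\nabla_J^2f\preceq(1+\varepsilon)H_0$, on $O$.

Moving from $x^*$ along the face and then perpendicular to it gives, for $x\in O$,
$$f^*-f(x)\ge\frac{1-\varepsilon}2|z(x)-z(x^*)|^2+c\sum_{j\notin J}|x_j-x_j^*|.\tag{10}$$
Consequently $|x-x^*|^2\le K(f^*-f(x))$ on all of $\mathcal X$, for a constant $K$ that is uniform over $\mathcal V$.

Define $\Phi_l^\circ=c'\tanh(z_l/c')$, where $c'>0$ and $4kc'^2\le c$. This map is 1-Lipschitz in $z$, and its range has squared diameter at most $c$. Using (10) inside $O$ and the gap $c$ outside, we obtain
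$$|\Phi^\circ(x)-\Phi^\circ(x^*)|^2\le2(f^*-f(x))/(1-\varepsilon).$$
Choose $(\psi_0,\dots,\psi_k)$ so close to $(1,\Phi^\circ)$ in $C^2$ that $0<\psi_0\le\sqrt\kappa$ and $\Phi-\Phi^\circ$ is $(\varepsilon/\sqrt K)$-Lipschitz. Then
$$|\Phi(x)-\Phi(x^*)|\le\big(\sqrt{2/(1-\varepsilon)}+\varepsilon\big)\sqrt{f^*-f(x)},$$
which is (a) for small $\varepsilon$.

For (b), use $z$ as the coordinate on the face. The Jacobian of $\Phi^\circ$ at $0$ is $I$. For a close enough approximation, the Jacobians of $\Phi$ and $\psi_0(\Phi-v)$ are within $\varepsilon$ of $I$ on a small ball around $0$. This holds uniformly in $v$, which ranges over a bounded set. In particular, the $\psi_l$ are linearly independent. Shrink $\mathcal V$ so that all maximizers lie in this ball.

Let $z$ and $\tilde z$ be the maximizers of $f$ and $\tilde f$. From $\nabla f(z)=0=\nabla\tilde f(\tilde z)$ we get
$$(1-\varepsilon)|u|\le|\nabla f(\tilde z)-\nabla f(z)|\le(1+\varepsilon)|\tilde z-z|\le\frac{1+\varepsilon}{1-\varepsilon}|\Phi(\tilde z)-\Phi(z)|.$$
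This is (b) for small $\varepsilon$. ∎

### C.3. The Posterior Bound

Fix $\kappa$, $\mathcal V$ and $\psi=(\psi_0,\dots,\psi_k)$ from Lemma 3, and fix any algorithm. Let $\mathcal E$ be the event that both targets are met.

Let $\Lambda_l$ be the functional representing $\psi_l$, and let $\Gamma$ be the covariance matrix of $(\Lambda_l(f))_l$. It is invertible by linear independence. Set
$$\theta=\Gamma^{-1}(\Lambda_l(f))_l,\qquad g=f-\psi^\top\theta.$$
Then $g$ and $\theta$ are uncorrelated, hence independent, and $\theta$ has precision $\Gamma$.

For the analysis only, introduce a sequence of observations of $\theta$ with independent $\mathcal N(0,I)$ errors. Let $\mathcal G_T^0$ be generated by $g$ and the first $\lceil T^{1/4}\rceil$ of these. Let $\mathcal G$ also include the algorithm's random seed and all its data. Queries are functions of the seed and past outputs, so by Bayes' rule $\theta$ is Gaussian given $\mathcal G$, with precision
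$$\Gamma+\lceil T^{1/4}\rceil I+\sigma^{-2}\sum_{t,i}\psi(x_t^i)\psi(x_t^i)^\top.\tag{11}$$
Define the $\mathcal G$-measurable quantities
$$\bar\Phi=\frac{\sum_{t,i}\Phi(x_t^i)}{nT},\quad\Phi^c=\frac{\sum_{t,i}c_t^i\Phi(x_t^i)}{\|w\|_1T},\quad V=\sum_{t,i}|\Phi(x_t^i)-\bar\Phi|^2,\quad b=\frac V{\kappa\sigma\sqrt T}.$$

*Regret.* Suppose $f\in\mathcal V$, and write $\Phi^*=\Phi(x^*)$. Lemma 3(a), Proposition 1(a) and the bias–variance identity give
$$2\kappa R_T\ge V+nT|\bar\Phi-\Phi^*|^2,\qquad2\kappa S'_T\ge w_nV+\|w\|_1T|\Phi^c-\Phi^*|^2.$$
The second inequality uses $c_t^i\ge w_n$ and $\sum_{t,i}|\Phi(x_t^i)-\Phi^c|^2\ge V$. So on $\mathcal E\cap\{f\in\mathcal V\}$, the point $\Phi^*$ lies in a $\mathcal G$-measurable ball of squared radius $\kappa\sigma m(b)/\sqrt T$. The ball is empty if $m(b)<0$.

*Information.* Write $\theta=(\theta_0,\theta')$ and $\vartheta=\theta_0+\bar\Phi^\top\theta'$, so that
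$$f=g+\vartheta\psi_0+\psi_0(\Phi-\bar\Phi)^\top\theta'.$$
Given $\mathcal G$ and $\vartheta$, the vector $\theta'$ is Gaussian. Its precision $P$ is the quadratic form (11) evaluated on the vectors $(-\bar\Phi^\top u,u)$. Since $\Phi$ is bounded and $\psi_0^2\le\kappa$,
$$\operatorname{tr}P\le\kappa V/\sigma^2+O(T^{1/4})=\kappa^2b\sqrt T/\sigma+O(T^{1/4}).$$

By Lemma 3(b), the values of $\theta'$ for which $f\in\mathcal V$ and $\Phi^*$ lies in the ball form a set of diameter at most $2(\kappa^2\sigma m(b)/\sqrt T)^{1/2}$. Apply Lemma 2, using $b\,m(b)\le Q$ and $m(b)\le2\beta/n$, and average over $\vartheta$. Uniformly over algorithms and data,
$$\mathbb P(\mathcal E,\ f\in\mathcal V\mid\mathcal G)\le\mathbb P\big(k\chi_k^2\le\kappa^4Q+O(T^{-1/4})\big).\tag{12}$$

### C.4. From Neighborhoods to the Prior

Let $\mathcal B\subset\mathcal V$ be Borel. The $\sigma$-fields $\mathcal G_T^0$ increase, and their limit determines $f$. By Lévy's zero–one law, there are events $B_T\in\mathcal G_T^0$ with $\mathbb P(B_T\,\triangle\,\{f\in\mathcal B\})\to0$. They do not depend on the algorithm. Integrating (12) over $B_T$ gives
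$$\limsup_T\ \sup_{\text{algorithms}}\mathbb P(\mathcal E,\ f\in\mathcal B)\le\mathbb P(f\in\mathcal B)\,\mathbb P(k\chi_k^2\le\kappa^4Q).$$

Since $C^2(\mathcal X)$ is separable, countably many neighborhoods $\mathcal V$ cover the regular functions with $D\ge1$. Make them disjoint and sum the last inequality, using dominated convergence. Bound the contribution of $\{D=0\}$ by its probability. By Lemma 1(a), the upper limit of the optimal success probability is at most $\mathbb P(DZ\le\kappa^4Q)$. Let $\kappa\downarrow1$. ∎

## D. Proofs of the Corollaries

**Corollary 1.** Proposition 1(a) gives $w_nR_T\le S'_T\le w_1R_T$.

Take $\alpha=q\sqrt{w_n\|w\|_1}$ and $\beta=\alpha/w_n$. The target on $R_T$ is then redundant. Where $m(b)\ge0$, the first term in (3) is the smaller one. Hence $Q=q^2$, attained at $b=\alpha/w_n$.

Next take $\beta=q\sqrt n$ and $\alpha=w_1\beta$. Now the target on $S'_T$ is redundant, the second term is the smaller one where $m(b)\ge0$, and again $Q=q^2$. The claim on $S_T$ follows because $S_T\ge\bar wR_T$ always, with equality for Algorithm 1.

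Finally, $DZ$ is stochastically dominated by $d\chi_d^2$. Gaussian concentration and $\mathbb E\chi_d<\sqrt d$ give $\mathbb P(d\chi_d^2>q_\delta^2)<\delta$, which proves (4). ∎

**Corollary 2(a).** Let $K_f<\infty$ be the Lipschitz constant of $f$. Replacing $f^*$ by the grid maximum changes $S'_T$ and $R_T$ by $O(K_f)$. A grid algorithm is also an algorithm on the cube, and the limit in Theorem 1 is continuous in $(\alpha,\beta)$. So optimality carries over.

For attainment, round the queries of Algorithm 1 and process the outputs as if no rounding had occurred. Given $f$, the Kullback–Leibler divergence between the two laws of the output sequence is $O(nT\cdot K_f^2/T^2)$, so their total variation distance tends to zero. On any fixed output sequence, the two runs have the same $\lambda_t$, and their regrets differ by $O(K_f)$. ∎

**Corollary 2(b).** Run Algorithm 1 with $b=q_\delta\sqrt{\|w\|_1/w_n}$ in epochs of lengths $2^p$, $p=0,1,\dots$, with two changes:

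- For each pilot index $t$, compute $\hat f$ from the outputs first obtained for that index. The pilots are then nested, as in Appendix B.1.
- Merge the lists in Step 3, so that the leader, ranked by all outputs since the first epoch, makes every probe.

There is now no switch, and the rest of Appendix B does not depend on the value of $\lambda_t$ at the start of an epoch. So (9) holds for each epoch. Almost surely $E_{2^p}$ holds for all large $p$. Hence the errors over epochs $p\le\log_2T$ sum to $o_P(\sqrt T)$.

Pad each standardized vector $\zeta$ with independent Gaussians to dimension $d$. By (6), the squared norms $Z_p$ are independent $\chi_d^2$ variables. Let $\bar Z$ be their average with weights proportional to $2^{p/2}$, $p\le\log_2T$. Since $s'_t\ge0$ and $\sum_{p\le\log_2T}2^{p/2}\le(2+\sqrt2)\sqrt T$,
$$S'_T\le(2+\sqrt2)\,\sigma\sqrt{w_n\|w\|_1T}\cdot\tfrac12\big(q_\delta+d\bar Z/q_\delta\big)+o_P(\sqrt T).$$
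The variable $\sqrt{\bar Z}$ is a 1-Lipschitz function of a standard Gaussian vector, with mean at most $\sqrt d$. So $d\bar Z\le q_\delta^2$ with probability at least $1-\delta$. The claim follows from $2+\sqrt2<3.5$. ∎

## E. Proof of Theorem 2

**(a)** Given the past, each interval misses $f(x)$ with probability at most $e^{-\ell_t}$. By a union bound, all intervals are correct with probability at least $1-\delta$. On this event $x^*$ is never eliminated, and
$$r_t^i\le4\sqrt{2\ell_t}\,\max_{x\in\mathcal A_t}\sigma_{t-1}(x).$$
In particular, $r_1^i\le4\sqrt{2\ell_1}$.

Let $t\ge2$. The sets $\mathcal A_t$ are nested and posterior variances decrease. So $\max_{\mathcal A_t}\sigma_{t-1}^2$ is at most the variance that each of the $n(t-1)$ earlier queries had when it was selected. When prior variances are at most 1, these variances sum to at most $2\gamma_{t-1}/\log(1+\sigma^{-2})=C_1\gamma_{t-1}/2$ (Srinivas et al., 2010, Lemma 5.3 and the proof of Lemma 5.4). Hence, for $2\le t\le T$,
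$$\max_ir_t^i\le4\sqrt{\frac{C_1\gamma_T\ell_T}{n(t-1)}}.$$
Sum over $t$ and apply Proposition 1(a) and (c).

**(b)** Let $f(x)=\theta^\top x$, where $\theta\sim\mathcal N(0,v^2I_d)$ and $v^2=\sigma^2/(100nT)$. The prior variance is $dv^2\le1$. The inequality $\log\det(I+M)\le\operatorname{tr}M$ gives $\gamma_T\le d/200$. Thus $\sqrt{\gamma_T\log|\mathcal X|}\le0.06d$.

Put $\bar x=\sum_{t,i}c_t^ix_t^i/(\|w\|_1T)\in[-1,1]^d$. By Proposition 1(a),
$$S'_T\ge\|w\|_1T\,(\|\theta\|_1-\theta^\top\bar x).$$
Let $\mu$ and $\Sigma$ be the final posterior mean and covariance of $\theta$. Then $\Sigma\preceq v^2I$ and $\Sigma_{jj}\ge1/(\Sigma^{-1})_{jj}=v^2/1.01$. Therefore $\mathbb E\mu_j^2=v^2-\mathbb E\Sigma_{jj}\le v^2/100$. As $\bar x$ is determined by the data,
$$\mathbb E(\theta^\top\bar x)^2\le d\,\mathbb E|\mu|^2+dv^2\le d^2v^2/50.$$
So $\mathbb P(\theta^\top\bar x\ge dv/2)\le0.08$.

The variable $\|\theta\|_1$ has mean $\sqrt{2/\pi}\,dv$ and variance $(1-2/\pi)dv^2$. Chebyshev's inequality gives $\mathbb P(\|\theta\|_1\le0.6dv)\le0.1$. Hence, with probability at least $4/5$,
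$$S'_T\ge0.1\,dv\|w\|_1T=0.01\,d\sigma\|w\|_1\sqrt{T/n}\ge\frac\sigma6\frac{\|w\|_1}{\sqrt n}\sqrt{T\gamma_T\log|\mathcal X|}.\qquad∎$$
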